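\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\method}{\textsc{Drop-MoE}\xspace}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmax}{d_{\max}}
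\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\out}{out}

\title{Node-wise Filtering without an Oracle:\\ The Exact Price of the Gate on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-wise filtering treats homophilic and heterophilic nodes differently, but the pattern of a node is not observed. We determine what this costs, with no random model for the graph or the labels. Suppose that degrees are at least $\Delta$, each node is homophilic or heterophilic with margin $\delta$, its pattern agrees with those of its neighbors with margin $\eta$, and its feature has Bhattacharyya information $I$. As $I\Delta\to\infty$, the minimax error at a node is $\exp(-(\kappa+o(1))I\Delta)$, where $\kappa=\min(\delta,\eta)$ if $\delta+\eta<1$ and $\kappa=\delta$ if $\delta+\eta>1$. With the patterns revealed, the exponent is $\delta$. A top-1 mixture of dropout experts attains the optimum in four rounds of message passing. In contrast, the oracle-gated linear filter has exponent $\delta^2$, and for binary features every deterministic message-passing network has exponent $O(\delta^2)$. The upper bound follows from a general theorem: any bounded-depth rule that classifies with a margin by aggregating the \emph{true} labels of other nodes can be simulated from noisy features, with an exponent linear in that margin. The main tool is a reverse hypercontractive inequality for dropout. Under a condition on the maximum degree, we also determine the optimal exponent for each individual graph and node.
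\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) classify a node by aggregating over its neighborhood. The appropriate aggregation depends on whether neighbors tend to share the node's label, and both tendencies can occur in one graph~\citep{luan,mao}. Han et al.~\citep{han} therefore proposed Node-MoE, a mixture of experts (MoE) in which a gate chooses a filter for each node. Their supporting theorem concerns a mixed contextual stochastic block model (CSBM). It separates the classes by giving a low-pass filter to the homophilic nodes and a high-pass filter to the heterophilic ones.

That theorem is told which nodes are which, and a small example shows how much this gives away. Suppose that $60\%$ of the neighbors of a node are in class $+$. Then the node is in class $+$ if it is homophilic and in class $-$ if it is heterophilic. Revealing its pattern reveals its label. Han et al.\ single out the selection of filters without known patterns as a central challenge. They observe that patterns vary by community, and they respond with a gate that is smoothed over the graph. Recent experiments find that a gate trained without labels can lose to global filtering even when an oracle gate wins~\citep{li}. Is local agreement of patterns enough to replace the oracle, and at what cost?

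\textbf{Present work.} We answer this question for arbitrary graphs of large minimum degree.
\begin{itemize}[leftmargin=0.2in]
\item We find the minimax error exponent and the exact recovery threshold, with and without the oracle (Theorem~\ref{thm:main}). Any fixed positive agreement between neighboring patterns gives exponentially small error. The gate costs nothing in the exponent once $\eta>\min(\delta,1-\delta)$.
\item We attain the optimum with a local method, \method. It removes the oracle from a general class of gated rules, with any fixed number of classes, patterns and layers, and it tolerates a small local fraction of exceptional nodes (Theorem~\ref{thm:general}).
\item When $I\Delta\gg\log^2\dmax$, we identify the optimal exponent at every node of every graph (Theorem~\ref{thm:instance}).
\item We show that arbitrary node-wise readouts of linear filters can gain nothing from the graph, and that deterministic message passing of any depth and width can miss the optimal exponent by an unbounded factor (Theorem~\ref{thm:ablation}).
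\end{itemize}

\section{Preliminary}

\textbf{Notations.} Let $\cG=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ nodes, with neighborhoods $\cN(v)$ and degrees $d_v\in[\Delta,\dmax]$. Write $\vA$ for the adjacency matrix, $\vD$ for the degree matrix and $\vW=\vD^{-1}\vA$. The graph and the labels $y\in\{\pm1\}^{\mathcal V}$ are deterministic. The standard normal distribution function is $\Phi$.

\textbf{Observations.} The features $X_v\sim P_{y_v}$ are independent, and the two laws are known, with densities $p_\pm$. Set
\[
I=-\log\int\sqrt{p_+p_-},\qquad \Lambda=I\Delta .
\]
For Gaussian features with means $\bmu,\bnu$ and covariance $\sigma^2\mathbf I$, we have $I=\|\bmu-\bnu\|^2/(8\sigma^2)$. Training labels can be included in $X_v$: revealing each label independently with probability $\alpha$ adds $-\log(1-\alpha)$ to $I$. The observations are \emph{symmetric} if an involution of the feature space exchanges $P_+$ and $P_-$, as in these examples. We allow $I\to0$.

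\subsection{Structural Patterns}

We turn the two empirical observations of~\citep{han}, that patterns are mixed and that they vary by community, into deterministic conditions.

\begin{definition}\label{def:mixed}
A labeling $y$ is \emph{$(\delta,\eta)$-mixed} if there is a pattern vector $h\in\{\pm1\}^{\mathcal V}$ such that, for all $v$,
\[
h_vy_v(\vW y)_v\ge\delta\qquad\text{and}\qquad h_v(\vW h)_v\ge\eta .
\]
\end{definition}

The first condition says that node homophily is at least $(1+\delta)/2$ where $h_v=1$ and at most $(1-\delta)/2$ where $h_v=-1$. The second says that at least a fraction $(1+\eta)/2$ of the neighbors share the node's pattern. We write $s_v=\sign(\vW y)_v$, so that $y_v=h_vs_v$. No expansion, regularity or block structure is assumed.

Some link between patterns is needed. If $\eta=0$, there are graphs of arbitrarily large degree in which a single label can be flipped on its own (Appendix~\ref{app:lower}).

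\subsection{Analysis on Arbitrary Graphs}

\begin{theorem}\label{thm:main}
Fix $\delta,\eta\in(0,1)$ with $\delta+\eta\ne1$, and fix $I_0,\eps>0$. Put
\[
\kappa=\begin{cases}\min(\delta,\eta),&\delta+\eta<1,\\ \delta,&\delta+\eta>1.\end{cases}
\]
There is a constant $C$ such that the following hold whenever $I\le I_0$ and $\Lambda\ge C$.

1. For every graph of minimum degree at least $\Delta$, every $(\delta,\eta)$-mixed labeling and every node $v$, \method gives an estimate with
\[
\PP(\hat y_v\ne y_v)\le e^{-(\kappa-\eps)\Lambda}.
\]
It uses at most $C\Lambda$ experts, four rounds of message passing and $O(\Lambda|\mathcal E|)$ operations.

2. For symmetric observations, there is such a graph with $O(\Delta)$ nodes, a node $v$ and two $(\delta,\eta)$-mixed labelings, for which every estimator has
\[
\PP(\hat y_v\ne y_v)\ge e^{-(\kappa+\eps)\Lambda}
\]
under at least one of the two labelings.

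3. If the estimator is given $h$, both statements hold with $\delta$ in place of $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Evaluating a feature density or drawing a sample counts as one operation. The price of the gate is thus $\delta-\eta$ when $\eta<\min(\delta,1-\delta)$, and zero when $\eta>\min(\delta,1-\delta)$. For $\delta>1/2$, it jumps at $\eta=1-\delta$.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, let $n,\Lambda\to\infty$. If $\kappa\Lambda\ge(1+\eps)\log n$, then \method can classify all nodes correctly with probability $1-o(1)$. If $\kappa\Lambda\le(1-\eps)\log n$, $\Delta=n^{o(1)}$ and the observations are symmetric, then there are graphs on which every estimator has worst-case probability $o(1)$ of doing so.
\end{corollary}

For comparison, the theorem in~\citep{han} assumes a block model, known patterns and, in our notation, $\Lambda=\omega(\log^2n)$. It does not assume that neighboring patterns agree. That condition takes the place of the oracle.

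\section{The Proposed Method}

Averaging the features of the neighbors gives an exponent quadratic in the margin, because a small bias in many features can reverse the average. A linear exponent requires decoding the neighbors first. On an arbitrary graph their decoding errors can be perfectly correlated, so a second vote need not help. We instead generate many candidate labelings and let each node choose among them.

\subsection{\method: Removing the Oracle via Mixture of Experts}

We work with $c\ge2$ classes. Let $\bar P=c^{-1}\sum_aP_a$ have density $\bar p$, and let $I=\min_{a\ne b}(-\log\int\sqrt{p_ap_b})$. Write $\EE_a$ for expectation under $P_a$. For $\Gamma\ge1$, call the observations \emph{$\Gamma$-regular} if $0<I\le\Gamma$ and there is an $\RR^c$-valued function $\psi$ such that, for every class $a$,
\begin{equation}\label{eq:regular}
\int\frac{(p_a-\bar p)^2}{\bar p}\le\Gamma I,\qquad \EE_a\psi=\mathbf e_a,\qquad \EE_a\|\psi\|_1^2\le\frac{\Gamma}{I}.
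\end{equation}
Here $\mathbf e_a$ is the one-hot vector of $a$. For two classes, this always holds with $\Gamma=2+3I_0$ (Appendix~\ref{app:upper}). It also holds for any fixed linearly independent laws with $I<\infty$: take the basis dual to the bounded functions $p_a/\bar p$ in their span in $L^2(\bar P)$.

\begin{definition}\label{def:rule}
An \emph{oracle rule} of depth $L$, dimension $r$ and margins $\kappa_1,\dots,\kappa_L\in(0,1]$ specifies the following for each node $v$ and level $l\le L$:
\begin{itemize}[leftmargin=0.2in]
\item a probability vector $(w^l_{vu})_{u\in\mathcal V}$;
\item messages $\phi^l_{vu}(a,\sigma^{<l})\in[-1,1]^r$, which depend on a class and on $l-1$ earlier states;
\item finitely many nonempty closed regions $R^l_v(\sigma)\subset\RR^r$, indexed by states, at pairwise sup-norm distance at least $2\kappa_l$.
\end{itemize}
It also specifies maps $\out_v$ from $L$-tuples of states to classes. Given labels $y$ and states $(\sigma^l_v)$, put
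\[
t^l_v=\sum_uw^l_{vu}\,\phi^l_{vu}(y_u,\sigma_u^{<l}).
\]
A node $v$ is \emph{sound} if $w^l_{vu}\le1/\Delta$ and $t^l_v\in R^l_v(\sigma^l_v)$ for all $l,u$, and $y_v=\out_v(\sigma_v)$.
\end{definition}

The rule is known to the learner, but the labels and states are not. Definition~\ref{def:mixed} is the case $L=2$ with weights $\vW$. Level one averages $y_u$ and has state $s_v$. Level two averages $y_us_u=h_u$ and has state $h_v$. The output is $s_vh_v$. More generally, messages can record class histograms, or which of several classifiers is correct at a neighbor. The weights may be directed. A signed multi-hop filter $\sum_{k\ge1}a_k\vW^k$ with $\sum|a_k|=1$ is covered by using weights $\sum|a_k|\vW^k$ and putting the entrywise ratio into the messages.

To allow exceptional nodes, let $S_0$ be the set of sound nodes and, for a tolerance $\iota>0$, define
\[
S_{k+1}=\Big\{v\in S_k:\ \sum_{u\notin S_k}w^l_{vu}\le\iota\ \text{ for all }l\Big\}.
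\]
If every node is sound, then every $S_k$ equals $\mathcal V$.

\begin{theorem}\label{thm:general}
Fix $c,r,L,\Gamma$, the margins, and $\eps>0$. There are $\iota,C>0$ such that, for all $\Gamma$-regular observations with $\Lambda\ge C$, and all oracle rules, labels and states, \method with at most $C\Lambda$ experts satisfies
\[
\PP\big(\hat\sigma_v^{\le l}\ne\sigma_v^{\le l}\big)\le\exp\big(-(\min(\kappa_1,\dots,\kappa_l)-\eps)\Lambda\big)
\qquad(l\le L,\ v\in S_{L+l}).
\]
In particular, $\out_v(\hat\sigma_v)$ estimates $y_v$ with exponent at least $\min_l\kappa_l-\eps$ at every $v\in S_{2L}$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. It also fixes the constants $T,\zeta,\beta$ and the number $m$ of experts used below.

\subsection{Expert Models}

The $m$ experts use independent copies of the following randomization. Each node is \emph{active} with probability $p=T/\Lambda$, independently of the others. An active node picks a uniform level in $\{1,\dots,L\}$ and a value $\tilde X_u$. This value is $X_u$ with probability $1/2$, and a fresh sample from $\bar P$ otherwise. Put
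\[
Y_u^l=\frac Lp\,\one[u\text{ is active at level }l]\,\big(2\psi(\tilde X_u)-(1/c,\dots,1/c)\big),
\]
so that $\EE Y^l_u=\mathbf e_{y_u}$. For $l=1,\dots,L$, the expert lets $\tilde\sigma^l_v$ index the region nearest in sup-norm to
\[
\tilde t^l_v=\sum_uw^l_{vu}\sum_aY^l_u(a)\,\phi^l_{vu}(a,\tilde\sigma_u^{<l}).
\]
Its prediction is $z_v=\out_v(\tilde\sigma_v)$. We write $z^j$ for the prediction of expert $j$.

One expert is guaranteed only a small constant error. The key fact is that at least one expert is nearly correct on the neighborhood of $v$, except with probability $2e^{-\Lambda}$. This holds even though all experts share the same noisy features. The fresh samples give them a chance to undo a large deviation of those features.

\subsection{Gating Model}

Let $\ell_a=\log((1-\zeta)p_a/\bar p+\zeta)$ be a smoothed log-likelihood. At level $l$, node $v$ computes a statistic and a score for each expert:
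\[
t^{l,j}_v=\sum_uw^l_{vu}\,\phi^l_{vu}(z^j_u,\hat\sigma_u^{<l}),\qquad
g^{l,j}_v=\sum_uw^l_{vu}\,\one[u\text{ is inactive for }j]\;\ell_{z^j_u}(X_u).
\]
The score is a low-pass filter applied to the agreement between an expert and the features it did not see.

\subsection{Top-1 Gating}

An expert is \emph{admissible} at $(v,l)$ if $t^{l,j}_v$ is within $4\beta$ of some region. The node selects the admissible expert with the highest score and sets $\hat\sigma^l_v$ to the index of that region. If no expert is admissible, it picks any state. Admissibility enforces the margin: an expert that proposes a wrong state must have mislabeled about a fraction $\kappa_l$ of the neighborhood.

\section{Comparison with Other Methods}

Two questions remain.
\begin{itemize}[leftmargin=0.2in]
\item \textbf{RQ1:} What is the best possible error on a particular graph?
\item \textbf{RQ2:} Could a standard architecture attain the exponent of Theorem~\ref{thm:main}?
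\end{itemize}

\subsection{Optimal Performance on a Given Graph}

For a $(\delta,\eta)$-mixed labeling $y$, let $F_v(y)$ be the least Hamming distance to another such labeling that differs at $v$. It is finite because $-y$ is also mixed. Put $F_v(\cG)=\min_yF_v(y)$.

\begin{theorem}\label{thm:instance}
Fix $\delta,\eta\in(0,1)$ and $I_0$. Suppose that $I\le I_0$ and $\Lambda/\log^2\dmax\to\infty$, with $\dmax\ge2$. Maximum likelihood over the $(\delta,\eta)$-mixed labelings satisfies
\[
\PP_y(\hat y_v\ne y_v)\le e^{-(1-o(1))IF_v(y)},
\]
uniformly over graphs, mixed labelings and nodes. For symmetric observations, on every graph that has a mixed labeling,
\[
\inf_{\hat y}\ \max_y\ \PP_y(\hat y_v\ne y_v)=e^{-(1+o(1))IF_v(\cG)} .
\]
\end{theorem}

Thus the whole search over gates and labels has the same exponent as a single test between two labelings. The proof is in Appendix~\ref{app:instance}. We do not claim that this estimator is efficient.

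\subsection{Ablation Studies}

We consider two restricted classes of methods. A \emph{filter readout} predicts at $v$ by an arbitrary function of $\cG$, $v$ and the rows $(\vS\vX)_v$, where $\vS$ ranges over the algebra generated by $\vA$ and $\vD$. This includes all spectral filters of the usual adjacency and Laplacian matrices. It also includes mixtures of them whose gate is an MLP on $[\vX,|\vA\vX-\vX|,|\vA^2\vX-\vX|]$.

A \emph{deterministic message-passing network} starts from $X_v$ and repeatedly updates each node from its own state and the multiset of its neighbors' states. The update and output maps are shared across nodes and are otherwise arbitrary.

\begin{theorem}\label{thm:ablation}
1. Fix $\delta,\eta>0$ with $\delta+\eta<1$, and let the features be Gaussian. For large $\Delta$, there is a graph of minimum degree at least $\Delta$ with two $(\delta,\eta)$-mixed labelings that differ on a constant fraction of the nodes. At each of these nodes, every filter readout has error at least
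\[
\Phi\big(-(1+O(1/\Delta))\sqrt{2I}\big),
\]
averaged over the two labelings. The node's own feature already achieves $\Phi(-\sqrt{2I})$.

2. Let $X_v\in\{\pm1\}$ equal $y_v$ with probability $3/4$. There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/20]$ and all large $\Delta$, there is a graph of minimum degree at least $\Delta$ with a $(\delta,1)$-mixed labeling on which every deterministic message-passing network errs at some node with probability at least $e^{-C\delta^2\Lambda}$.
\end{theorem}

The proof is in Appendix~\ref{app:ablation}. Part 1 supports the choice in~\citep{han} of a GNN as the gate. Part 2 shows that, for small margins, the random diversity of the experts cannot be replaced by more depth or width. Table~\ref{tab:exponents} collects the results. When $\eta>\delta^2$, \method has a better exponent than the linear filter that is given the true patterns.

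\begin{table}[htb]
\centering
\caption{Worst-case error exponents in units of $\Lambda=I\Delta$. Larger is better.}
\label{tab:exponents}
\begin{tabular}{llcc}
\toprule
Method & Setting & Given $h$ & Exponent\\
\midrule
Any filter readout & Gaussian, $\delta+\eta<1$ & no & $0$\\
Any deterministic message passing & binary features & no & $O(\delta^2)$\\
Filter $h_v\vW$ on centered features & Gaussian & yes & $\delta^2$\\
\method, and the best estimator & symmetric & no & $\kappa$\\
The best estimator & symmetric & yes & $\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

Mixed structural patterns and node-wise filters are studied in~\citep{luan,mao,han,li}. Statistical analyses of GNNs mostly use the CSBM, including work on separability~\citep{bfj21}, local optimality~\citep{bfj23} and depth~\citep{baranwal}. Sharp exponents and recovery thresholds are known for block models, with and without attributes~\citep{as,zz,afw,asadi}. Those results draw information from the random law of the edges, which is absent here. Recovery from noisy edge and node observations on grids and expanders is studied in~\citep{globerson}, and noisy vertex predictions are used to approximate Max-Cut on arbitrary graphs in~\citep{cohen}. We are not aware of an earlier sharp exponent under Definition~\ref{def:mixed}, even when all nodes are homophilic.

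Recovering a dense structure from labels on a small sample goes back to exhaustive sampling~\citep{akk}. It has been applied to locally stable cuts and self-determined communities~\citep{bilu,balcan}, whose definitions resemble our margin condition. The counting in Theorem~\ref{thm:instance} uses the fingerprint idea of the container method~\citep{bms}. Our experts are related to bagging~\citep{breiman} and DropGNN~\citep{papp}. Qian et al.~\citep{qian} obtain exponential tails by voting over subsamples. Our selection must instead succeed even when most experts are wrong.

Reverse hypercontractivity is due to Borell~\citep{borell} and was extended to general product spaces by Mossel, Oleszkiewicz and Sen~\citep{mos}. Lemma~\ref{lem:rhc} is a version for our dropout kernel, with the standard tensorization. Its use is related in spirit to blowing-up arguments in information theory~\citep{liu} and to the passage from erasure decoding to list decoding~\citep{hazla}. Theorem~\ref{thm:ablation} builds on the known expressive limits of graph-augmented MLPs~\citep{ccb} and of message passing~\citep{xu,morris}, and turns them into statistical lower bounds.

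\section{Conclusion}

Local agreement of patterns can replace an oracle gate on every graph of large degree, and its cost in the error exponent can be computed exactly. Dropout experts with a smoothed top-1 gate attain the optimum. The results assume known feature laws, a known rule and known margins. They are asymptotic in $I\Delta$, and the constants are large. We leave open whether the graph-specific exponent of Theorem~\ref{thm:instance} can be attained in polynomial time.

\newpage
\appendix
\part*{Appendix}

\section{Proof of Theorem 1}\label{app:main}

The upper bounds use Theorem~\ref{thm:general}, which is proved independently in Appendix~\ref{app:general}.

\subsection{Upper bounds in parts 1 and 3}\label{app:upper}

\begin{proof}
We first check~\eqref{eq:regular}. Write $p_\pm=\bar p(1\pm t)$ and $\chi^2=\int t^2\bar p$. Since $e^{-I}=\int\bar p\sqrt{1-t^2}$, we have $\chi^2/2\le1-e^{-I}\le\chi^2$. Hence $I/(1+I)\le\chi^2\le2I$. Also $\EE_\pm t=\pm\chi^2$. So $\psi=\frac12(1+t/\chi^2,\,1-t/\chi^2)$ is unbiased, and
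\[
\EE_\pm\|\psi\|_1^2\le1+2/\chi^2\le(2+3I_0)/I .
\]

Use the two-level rule described after Definition~\ref{def:rule}, with regions $\pm[\delta,1]$ at level one and $\pm[\eta,1]$ at level two. Every node is sound. Theorem~\ref{thm:general}, with $\eps/2$, recovers $s_v$ with exponent $\delta-\eps/2$ and $(s_v,h_v)$ with exponent $\min(\delta,\eta)-\eps/2$. If $\delta+\eta<1$, output $\hat s_v\hat h_v$. If $h$ is given, output $\hat s_vh_v$.

Now let $\delta+\eta>1$. For signs $a,b$ we have $ab\ge a+b-1$. Since $y_vs_u=(h_vh_u)(s_vy_u)$, averaging over $u\in\cN(v)$ gives
\[
y_v(\vW s)_v\ge\eta+\delta-1>0 .
\]
Output $\sign(\vW\hat s)_v$. An error requires $\hat s$ to be wrong on at least a fraction $(\delta+\eta-1)/2$ of $\cN(v)$. By Markov's inequality, this has probability at most $e^{-(\delta-\eps)\Lambda}$ for large $\Lambda$.

The experts take two rounds, computing $\hat s$ takes one, and the final step takes one. Each round costs $O(m|\mathcal E|)$ operations.
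\end{proof}

\subsection{Lower bounds in parts 2 and 3}\label{app:lower}

\begin{lemma}\label{lem:test}
Suppose that the observations are symmetric and that two labelings differ at $k$ nodes. The two error probabilities of any test between them sum to at least $\exp(-kI-\sqrt{2kIe^I})$.
\end{lemma}

\begin{proof}
Under the density $e^I\sqrt{p_+p_-}$, the variable $\log(p_+/p_-)$ is symmetric. The inequality $ab\log^2(a/b)\le(a-b)^2$, applied to $\sqrt{p_\pm}$, bounds its variance by $4e^I\int(\sqrt{p_+}-\sqrt{p_-})^2\le8Ie^I$. Let $\Sigma$ be a sum of $k$ independent copies. The integral of the minimum of the two product densities equals $e^{-kI}\EE e^{-|\Sigma|/2}$. Apply Jensen's inequality and $\EE|\Sigma|\le\sqrt{8kIe^I}$.
\end{proof}

It suffices to construct mixed labelings at distance $\delta\Delta+O(1)$ with equal patterns and, when $\delta+\eta<1$, mixed labelings at distance $\eta\Delta+O(1)$. Note that $\Delta\ge\Lambda/I_0$ is large.

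We use four \emph{anchor} sets $B_+,B_-,C_+,C_-$, each of size $M\Delta$ and labeled by its subscript. Each $B_\pm$ is a clique, and $C_+$ is completely joined to $C_-$. Below, each anchor node receives at most $2\Delta$ further edges. For a large constant $M=M(\delta,\eta)$, it therefore satisfies Definition~\ref{def:mixed}, with $h=1$ on $B_\pm$ and $h=-1$ on $C_\pm$, whatever labels and patterns its further neighbors have.

\textbf{Construction 1: changing the labels.} Use only the anchors $B_\pm$. Let $b=\lceil(1-\delta)\Delta/2\rceil$ and $k=\lceil2b\delta/(1-\delta)\rceil$. Add a clique $Q$ of size $k+1$, completely joined to $b$ nodes of $B_+$ and $b$ nodes of $B_-$. Give all of $Q$ the same label. Its nodes have degree $k+2b\ge\Delta$ and homophily margin $k/(k+2b)\ge\delta$. Both choices of label give a mixed labeling with $h\equiv1$, and $|Q|=\delta\Delta+O(1)$.

\textbf{Construction 2: changing the patterns.} Suppose that $\delta+\eta<1$. Let $b=\lceil(1-\eta)\Delta/2\rceil$, and let $k$ be the least integer with $2k-1\ge2b\eta/(1-\eta)$. Add a clique $Q=Q_+\cup Q_-$ with $|Q_\pm|=k$. Join $Q_\pm$ completely to $b$ nodes of $B_\pm$ and $b$ nodes of $C_\pm$. Nodes of $Q$ have degree $d=2k-1+2b\in[\Delta,\Delta+O(1)]$.

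For $\omega\in\{\pm1\}$, label $Q_\pm$ by $\pm\omega$. At $v\in Q_\pm$, the neighboring labels sum to $\pm2b-y_v$. So $s_v=\pm1$, with margin at least $(2b-1)/d\to1-\eta>\delta$, and $h_v=\omega$. The neighboring patterns sum to $(2k-1)\omega$, and $(2k-1)/d\ge\eta$. Both values of $\omega$ thus give mixed labelings, and $|Q|=\eta\Delta+O(1)$.

Lemma~\ref{lem:test} now proves the lower bounds. \qed

\medskip
Two earlier remarks follow from these constructions. For $\eta=0$, a single node joined equally to $B_+$ and $C_+$ can take either label. For Gaussian features, the centered filter $h_v\vW$ followed by projection on $\bmu-\bnu$ has error $\Phi(-|(\vW y)_v|\sqrt{2Id_v})$. Its worst-case exponent is therefore $\delta^2$, attained in Construction~1.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The first claim is a union bound, using Theorem~\ref{thm:main} with a smaller $\eps$. For the second, take $n^{1-o(1)}$ disjoint copies of the graph in part 2, and pad to $n$ nodes with a constant-label clique of size greater than $\Delta$. Choose between the two labelings uniformly and independently in each copy. The posterior is a product over the copies, and each has Bayes error at least $n^{-1+\eps/2}$ for large $n$. The probability of recovering all copies tends to zero.
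\end{proof}

\section{Proof of Theorem 2}\label{app:general}

\subsection{Reverse hypercontractivity for dropout}

\begin{lemma}\label{lem:rhc}
Let $c\ge2$, $0<\rho\le1/(40c)$ and $q=1/(40c\rho)$. Let $(X_i,Z_i)$ be finitely many independent pairs. Suppose that the law of $Z_i$ given $X_i=x$ is $(1-\rho)M_i+\rho J_i(\cdot\mid x)$, where $M_i$ is a probability measure, $J_i$ is a Markov kernel, and
\[
(1-\rho)M_i\ \ge\ \frac\rho c\,\EE J_i(\cdot\mid X_i)
\]
as measures. Then for every set $G$ with $\PP(Z\in G)\ge1/2$ and every $\theta>0$,
\[
\PP\big(\PP(Z\in G\mid X)\le\theta\big)\le(4\theta)^q .
\]
\end{lemma}

\begin{proof}
Write $Kf(x)=\EE[f(Z)\mid X=x]$ and $\|g\|_s=(\EE g^s)^{1/s}$. We show that
\begin{equation}\label{eq:rhc}
\|Kf\|_{-q}\ge\|f\|_{1/2}
\end{equation}
for positive $f$ that are bounded above and away from zero.

\emph{One coordinate.} Normalize so that $\EE\sqrt f=1$, and put $u=\sqrt f-1$. Let
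\[
U=Ju(X)\ge-1,\qquad \mu=\EE U,\qquad b=\EE J(u^2)(X)\ge\EE U^2\ge\mu^2 .
\]
Since $\EE u(Z)=0$, we have $Ku=\rho(U-\mu)$. The hypothesis gives $K(u^2)\ge\rho b/c$. Hence
\[
Kf\ge1+\rho\xi,\qquad \xi=b/c+2(U-\mu).
\]
If $b\ge16c^2$, then $\xi\ge4\sqrt b-2-2\sqrt b\ge0$, and~\eqref{eq:rhc} holds. Otherwise
\[
\EE\xi=b/c,\qquad \EE\xi^2\le b^2/c^2+4b\le20b,\qquad \xi\ge\mu^2/c-2\mu-2\ge-2c .
\]
Since $q\ge1$, Bernoulli's inequality gives $(1-2c\rho)^{q+2}\ge1-6cq\rho\ge1/2$. Taylor's theorem then gives $(1+x)^{-q}\le1-qx+2q^2x^2$ for $x\ge-2c\rho$. Therefore
\[
\EE(Kf)^{-q}\le1-q\rho b/c+40(q\rho)^2b=1 .
\]

\emph{Tensorization.} Suppose that~\eqref{eq:rhc} holds for two independent blocks with kernels $K',K''$. Then
\[
\|K'K''f\|_{-q}\ge\big\|\,\|K''f\|_{L^{1/2}(Z')}\big\|_{L^{-q}(X'')}
\ge\big\|\,\|K''f\|_{L^{-q}(X'')}\big\|_{L^{1/2}(Z')}\ge\|f\|_{1/2}.
\]
The middle step is the reverse Minkowski inequality in $L^{-2q}(X'')$, applied to $\sqrt{K''f}$. Induction proves~\eqref{eq:rhc}.

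Finally, take $f=\one_G+\tau$ and let $\tau\downarrow0$. This gives $\EE\,\PP(Z\in G\mid X)^{-q}\le4^q$. Markov's inequality completes the proof.
\end{proof}

\subsection{The smoothed likelihood}

\begin{lemma}\label{lem:score}
Let the observations be $\Gamma$-regular, and put $\ell_0=0$.

(a) For every $\eps>0$, there is $\zeta=\zeta(\eps,\Gamma)\in(0,1)$ such that $\EE_ae^{(\ell_b-\ell_a)/2}\le e^{-(1-\eps)I}$ for all distinct classes $a,b$.

(b) For every $\lambda>0$, there is $C_*=C_*(\lambda,\zeta,c,\Gamma)$ such that $\EE_ae^{\pm\lambda(\ell_a-\ell_b)}\le1+C_*I$ for all classes $a$ and all $b\in\{0,1,\dots,c\}$.
\end{lemma}

\begin{proof}
Put $q_a=(1-\zeta)p_a+\zeta\bar p$, $q_0=\bar p$ and $\chi=\sqrt{\Gamma I}$. In the norm $\|f\|^2=\int f^2/\bar p$, every $p_a$ and $q_a$ is within $\chi$ of $\bar p$. Also $\zeta\bar p\le q_a\le c\bar p$ and $p_a\le c\bar p$.

(a) Let $H(f,g)^2=\int(\sqrt f-\sqrt g)^2$. Since $H(f,\bar p)\le\|f-\bar p\|$, both $H(p_a,p_b)$ and $H(q_a,q_b)$ are at most $2\chi$. Convexity of $H^2$ gives $H(p_a,q_a)\le\sqrt\zeta\chi$. Thus
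\[
\int\sqrt{q_aq_b}-\int\sqrt{p_ap_b}=\tfrac12\big(H(p_a,p_b)^2-H(q_a,q_b)^2\big)\le4\sqrt\zeta\chi^2 .
\]
By Cauchy--Schwarz,
\[
\int(p_a-q_a)\sqrt{q_b/q_a}=\zeta\int\frac{p_a-\bar p}{\sqrt{q_a}}\,(\sqrt{q_b}-\sqrt{q_a})\le2\sqrt\zeta\chi^2 .
\]
Adding these bounds gives $\EE_a\sqrt{q_b/q_a}\le e^{-I}+6\sqrt\zeta\,\Gamma I$. It suffices to take $6\sqrt\zeta\,\Gamma e^\Gamma\le\eps$.

(b) The ratio $R=q_a/q_b$ lies in $[\zeta/c,c/\zeta]$. Hence $R^{\pm\lambda}\le1\pm\lambda(R-1)+C(R-1)^2$ for some $C=C(\lambda,\zeta,c)$. We have $\int\bar p(R-1)^2\le4\chi^2/\zeta^2$, so $\EE_a(R-1)^2\le4c\chi^2/\zeta^2$. Since $\int q_b(R-1)=0$,
\[
|\EE_a(R-1)|=\Big|\int(p_a-q_b)(R-1)\Big|\le4\chi^2/\zeta .\qedhere
\]
\end{proof}

\subsection{Accuracy of one expert}

For a node $v$ and a level $l$, put $\err^l_v(z)=\sum_uw^l_{vu}\one[z_u\ne y_u]$.

\begin{lemma}\label{lem:weak}
For every $\beta>0$, there are $T$, $p_0>0$ and $\iota\in(0,\beta/2]$, depending only on $\beta,r,L,\Gamma$ and the margins, such that if $p=T/\Lambda\le p_0$, then
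\[
\PP(\err^l_v(z)\le\beta)\ge1/2\qquad(l\le L,\ v\in S_{L+1}).
\]
\end{lemma}

\begin{proof}
Take $p_0\le1/2$. Let $e_l=\max_{v\in S_l}\PP(\tilde\sigma_v^{\le l}\ne\sigma_v^{\le l})$, with $e_0=0$ and with empty maxima equal to zero.

Condition on the identities, levels and values of the nodes that are active at levels below $l$. This fixes $\tilde\sigma^{<l}$, and the vectors $Y^l_u$ remain independent. Put $p_l=(l-1)p/L$. The conditional mean of $Y^l_u$ is $b_u\mathbf e_{y_u}$, where
\[
b_u=\frac{\one[u\text{ is not active below level }l]}{1-p_l},\qquad \EE|b_u-1|=2p_l\le2p .
\]
The conditional expectation of $\|Y^l_u\|_1^2$ is at most $(2L/p)(8\Gamma/I+2)\le20L\Gamma/(pI)$.

Let $v\in S_l$. Since $\sum_u(w^l_{vu})^2\le1/\Delta$, each coordinate of $\tilde t^l_v$ has conditional variance at most $20L\Gamma/T$. The conditional mean of $\tilde t^l_v$ is $\sum_uw^l_{vu}b_u\phi^l_{vu}(y_u,\tilde\sigma_u^{<l})$. The expected weight of the nodes with a wrong earlier state is at most $e_{l-1}+\iota$. Hence
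\[
\EE\|\tilde t^l_v-t^l_v\|_\infty\le r\sqrt{20L\Gamma/T}+2p+2(e_{l-1}+\iota).
\]
A wrong state at level $l$ requires $\|\tilde t^l_v-t^l_v\|_\infty\ge\kappa_l$. Therefore
\[
e_l\le e_{l-1}+\kappa_l^{-1}\Big(r\sqrt{20L\Gamma/T}+2p+2e_{l-1}+2\iota\Big).
\]
For $T$ large and $p_0,\iota$ small, this gives $e_L+\iota\le\beta/2$. For $v\in S_{L+1}$ we then have $\EE\err^l_v(z)\le\beta/2$, and Markov's inequality applies.
\end{proof}

\subsection{Accuracy of the gate}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We prove the bound with $8\eps$ in place of $\eps$, and we may assume $\eps<\min_l\kappa_l/8$. Choose $\zeta$ by Lemma~\ref{lem:score}(a), and $C_*$ by Lemma~\ref{lem:score}(b) with $\lambda=2/\eps$. Put $\beta=\min(\eps,1/C_*)$, and choose $T,\iota$ by Lemma~\ref{lem:weak}. Set
\[
\theta=\tfrac14e^{-20cT},\qquad m=\lceil\Lambda/\theta\rceil .
\]
By taking $\Lambda$ large, we can make $p=T/\Lambda$ smaller than any required constant. Fix $l$ and $v\in S_{L+l}$, and omit these two indices from $w$, $t$, $g$ and $\err$.

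\textbf{Step 1: a good expert exists.} For one expert, let $Z_u=\bot$ if $u$ is inactive, and let $Z_u$ be its level and value otherwise. The prediction is a function of $Z$. Lemma~\ref{lem:rhc} applies with $\rho=p/2$,
\[
J_u(\cdot\mid x)=\mathrm{Unif}[L]\otimes\delta_x,\qquad
(1-\rho)M_u=(1-p)\delta_\bot+\rho\,\mathrm{Unif}[L]\otimes\bar P ,
\]
because $\bar P\ge P_{y_u}/c$. Here $q=\Lambda/(20cT)$. Together with Lemma~\ref{lem:weak}, it shows that $\PP(\err(z)\le\beta\mid X)>\theta$, except with probability $(4\theta)^q=e^{-\Lambda}$. The experts are independent given $X$, so
\begin{equation}\label{eq:list}
\PP\big(\err(z^j)>\beta\text{ for all }j\big)\le e^{-\Lambda}+(1-\theta)^m\le2e^{-\Lambda}.
\end{equation}

\textbf{Step 2: the scores are reliable.} Let $\mathcal A_j$ be the active set of expert $j$, and let $g^*=\sum_uw_u\ell_{y_u}(X_u)$. Then $g^j-g^*=U_j-V_j$, where
\[
U_j=\sum_{u\notin\mathcal A_j}w_u\big(\ell_{z^j_u}(X_u)-\ell_{y_u}(X_u)\big),\qquad
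V_j=\sum_{u\in\mathcal A_j}w_u\ell_{y_u}(X_u).
\]
Let $\err^\circ_j=\sum_{u\notin\mathcal A_j}w_u\one[z^j_u\ne y_u]$. Given the input $Z^j$ of this expert, its prediction is fixed, and the inactive features are independent with their original laws.

Since $\Delta w_u\le1$, Jensen's inequality gives, for independent variables $\xi_u$,
\[
\EE\exp\Big(\Delta\sum_uw_u\xi_u\Big)\le\prod_u\big(\EE e^{\xi_u}\big)^{\Delta w_u}.
\]
We use this with Chernoff's bound on four events. For the last two, we condition on $Z^j$.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item $\sum_{u\in\mathcal A_j}w_u>\eps$. The probability is at most $e^{-2\Gamma\Delta}(1+pe^{2\Gamma/\eps})^\Delta\le e^{-\Lambda}$ for small $p$.
\item $|V_j|>\eps I$. By Lemma~\ref{lem:score}(b), the probability is at most $2e^{-2\Lambda}(1+pC_*I)^\Delta\le2e^{-\Lambda}$ for small $p$.
\item $\err(z^j)\le\beta$ and $U_j<-\eps I$. By Lemma~\ref{lem:score}(b), the probability is at most $e^{-2\Lambda}(1+C_*I)^{\beta\Delta}\le e^{-\Lambda}$.
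\item $\err^\circ_j\ge\kappa_l-4\eps$ and $U_j\ge-3\eps I$. By Lemma~\ref{lem:score}(a), the probability is at most
\[
\exp\big(\tfrac32\eps\Lambda-(1-\eps)(\kappa_l-4\eps)\Lambda\big)\le e^{-(\kappa_l-7\eps)\Lambda}.
\]
\end{enumerate}

\textbf{Step 3: the selected state is correct.} Let $b=\sum_uw_u\one[\hat\sigma_u^{<l}\ne\sigma_u^{<l}]$. Suppose that $b\le\beta$, that some expert $j_0$ has $\err(z^{j_0})\le\beta$, and that none of (i)--(iv) occurs for any expert. For every $j$,
\[
\|t^j-t\|_\infty\le2\err(z^j)+2\beta .
\]
Thus $j_0$ is admissible. By (ii) and (iii), $g^{j_0}\ge g^*-2\eps I$. The selected expert $j$ scores at least as much, so $U_j\ge-3\eps I$ by (ii).

If $j$ proposed a wrong state, the separation of the regions would give
\[
2\kappa_l\le4\beta+2\err(z^j)+2\beta .
\]
Then $\err(z^j)\ge\kappa_l-3\eps$, and $\err_j^\circ\ge\kappa_l-4\eps$ by (i). Event (iv) would occur, a contradiction. Hence $\hat\sigma^l_v=\sigma^l_v$.

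\textbf{Step 4: induction on the level.} Let $E_l=\max_{v\in S_{L+l}}\PP(\hat\sigma_v^{\le l}\ne\sigma_v^{\le l})$, with $E_0=0$. Nodes outside $S_{L+l-1}$ contribute at most $\iota\le\beta/2$ to $b$. Markov's inequality therefore gives $\PP(b>\beta)\le2E_{l-1}/\beta$. Combining this with~\eqref{eq:list} and Step~2 yields
\[
E_l\le(1+2/\beta)E_{l-1}+2e^{-\Lambda}+m\big(4e^{-\Lambda}+e^{-(\kappa_l-7\eps)\Lambda}\big).
\]
Since $m=O(\Lambda)$ and $L$ is fixed, the claim follows for large $\Lambda$.
\end{proof}

\section{Proof of Theorem 3}\label{app:instance}

\begin{proof}
Put $\tau=\min(\delta,\eta)$. Call a pair of sign vectors $(y,s)$ \emph{valid} if, for every $u$,
\[
s_u(\vW y)_u\ge\delta,\qquad y_us_u(\vW(ys))_u\ge\eta ,
\]
where products are entrywise. Valid pairs correspond bijectively to mixed labelings.

Distinct mixed labelings differ on at least $\tau\Delta$ nodes. Indeed, if some $s_u$ changes, then at least $\delta\Delta$ labels in $\cN(u)$ change. If $s$ does not change, then some $h_u$ changes, and so do at least $\eta\Delta$ neighboring patterns and their labels. Hence $IF_v(\cG)\ge\tau\Lambda\to\infty$, and Lemma~\ref{lem:test} gives the lower bound.

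\textbf{Reduction to connected changes.} Let $\cG^i$ join nodes at distance at most $i$. Call a valid pair $(y',s')$ an \emph{alternative} if $y'_v\ne y_v$ and
\[
K=\{u:(y'_u,s'_u)\ne(y_u,s_u)\}
\]
is connected in $\cG^2$. Suppose that the maximum likelihood pair is wrong at $v$. Take the $\cG^2$-component containing $v$ of its disagreement with $(y,s)$, and exchange the two pairs on this component. Each closed neighborhood meets at most one component, so both resulting pairs are valid. By maximality, the pair obtained from $(y,s)$ is an alternative with likelihood at least that of $y$. For a fixed alternative with $k$ changed labels, this has probability at most $e^{-Ik}$, by Markov's inequality for the square root of the likelihood ratio.

\textbf{Encoding an alternative.} Fix one with $k$ changed labels. Let $\cT$ contain each node with a changed label independently with probability $\pi=30\log\dmax/(\tau^2\Delta)$. Our assumptions give $\pi=o(1)$. The quantities
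\[
a_u=(\vW y)_u-\frac{2}{\pi d_u}\sum_{x\in\cN(u)\cap\cT}y_x,\qquad
b_u=(\vW(ys'))_u-\frac{2}{\pi d_u}\sum_{x\in\cN(u)\cap\cT}y_xs'_x
\]
are unbiased for $(\vW y')_u$ and $(\vW(y's'))_u$. In each, the centered summands are bounded by $2/(\pi\Delta)$ and have total variance at most $4/(\pi\Delta)$. By Bernstein's inequality, each deviates from its mean by at least $\tau$ with probability at most $2e^{-\tau^2\pi\Delta/10}=2\dmax^{-3}$.

Let $\cB$ be the set of nodes where either deviation occurs. Only neighbors of nodes with changed labels can belong to it. So $\EE(|\cT|+|\cB|)\le\pi k+4k\dmax^{-2}\le2\pi k$. Fix an outcome with $|\cT|+|\cB|\le2\pi k$.

Given $y$, the sets $\cT,\cB$ and the values of $(y',s')$ on $\cB$ determine the alternative. First, $s'_u=\sign a_u$ outside $\cB$, which determines all of $s'$. Then $y'_us'_u=\sign b_u$ outside $\cB$.

\textbf{Counting the encodings.} If $u$ is at distance more than two from $\cT\cup\cB$, this decoding gives $s'=s$ on the closed neighborhood of $u$, and then $y'_u=y_u$. So every node of $K$ is within distance two of $\cT\cup\cB$. In particular, this set is nonempty and $2\pi k\ge1$. Conversely, each node of $\cT\cup\cB$ is within distance one of $K$. It follows that $\cT\cup\cB\cup\{v\}$ is connected in $\cG^6$.

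A graph of maximum degree $d$ has at most $(ed)^j$ connected sets of size $j+1$ that contain a given node~\citep{bckl}. The graph $\cG^6$ has degree at most $\dmax^7$, and each node of an encoding carries one of ten possible marks. The number of alternatives with $k$ changed labels is therefore at most
\[
\sum_{0\le j\le2\pi k}10^{j+1}(e\dmax^7)^j
\le\exp\Big(O\Big(\frac{k\log^2\dmax}{\tau^2\Delta}\Big)\Big)=e^{o(Ik)} .
\]
Summing over $k\ge F_v(y)$ bounds the error by $O(1+1/I)\,e^{-(1-o(1))IF_v(y)}$. The prefactor is absorbed in the exponent, since $1/I\le\dmax$ and $\log\dmax=o(\Lambda)$.
\end{proof}

\section{Proof of Theorem 4}\label{app:ablation}

\subsection{Proof of part 1 of Theorem 4}

\begin{proof}
In Construction~2, add a second clique $Q'=Q'_+\cup Q'_-$, attached to the same anchor nodes as $Q$. Consider the two labelings in which $(Q,Q')$ have patterns $(1,-1)$ and $(-1,1)$. They are mixed, they differ on a constant fraction of the nodes, and their difference is $2\xi$, where
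\[
\xi=\one_{Q_+}-\one_{Q_-}-\one_{Q'_+}+\one_{Q'_-}.
\]
Let $\mathcal H$ be the space of vectors $x$ supported on $Q\cup Q'$ with $\vA x=-x$, and let $\Pi$ be the orthogonal projection onto it. The contributions of $\xi$ cancel at each anchor, and $\xi$ sums to zero on each clique. So $\xi\in\mathcal H$. The space also contains every zero-sum vector supported on one of the four sets $Q_\pm,Q'_\pm$. Hence $\Pi_{vv}\ge1-1/k$ for $v\in Q\cup Q'$.

The symmetric matrices $\vA$ and $\vD$ act as scalars on $\mathcal H$. Thus each $\vS$ in their algebra acts as a scalar $\lambda_\vS$ there, and
\[
(\vS\vX)_v=\lambda_\vS(\Pi\vX)_v+\big(\vS(\mathbf I-\Pi)\vX\big)_v .
\]
The Gaussian matrix $(\mathbf I-\Pi)\vX$ is independent of $\Pi\vX$ and has the same law under both labelings. So no filter readout can beat the best test based on $(\Pi\vX)_v$. This vector has covariance $\sigma^2\Pi_{vv}\mathbf I$, and its two means differ by $\pm(\bmu-\bnu)$. The Bayes error is
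\[
\Phi\big(-\sqrt{2I/\Pi_{vv}}\big)\ge\Phi\big(-\sqrt{2I/(1-1/k)}\big),
\]
and $k=\Theta(\Delta)$.
\end{proof}

\subsection{Proof of part 2 of Theorem 4}

\begin{proof}
\textbf{The graph.} Let $b=4\lceil\Delta/4\rceil$ and $k=4\lceil4\delta b\rceil$, so that $16\delta b\le k\le b$ for large $\Delta$. Put
\[
(n_1,n_2,n_3)=(k,\,b,\,b+2k),\qquad \varphi=(2,1,-1)^\top,\qquad
M=4\,\one\one^\top+\varphi\varphi^\top=\begin{pmatrix}8&6&2\\6&5&3\\2&3&5\end{pmatrix}.
\]
The \emph{core} has two sides. Each side contains a cell $(i,a)$ of size $n_i$ for every type $i\in\{1,2,3\}$ and every $a\in\{0,\dots,7\}$. Join cell $(i,a)$ completely to cell $(j,a')$ on the other side when $(a+a')\bmod8<M_{ij}$. A node of type $i$ is then adjacent to $M_{ij}$ cells of type $j$. Since $\sum_i\varphi_in_i=0$, every core node has $N=4(3k+2b)$ core neighbors. The core has $4N$ nodes.

Label type 1 by $-1$ and types 2 and 3 by $+1$. Add a clique of $16N$ nodes labeled $-1$, and join $N-14k$ of them to the whole core. At a core node of type $i$, the neighboring labels sum to
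\[
N-2kM_{i1}-(N-14k),
\]
which equals $-2k$, $2k$ and $10k$ for $i=1,2,3$. Its degree is $10k+16b\in[\Delta,26b]$. So it is homophilic with margin at least $2k/(26b)\ge\delta$. The clique nodes are homophilic with margin at least $1/2$. The labeling is therefore $(\delta,1)$-mixed.

\textbf{A moderate deviation that hides the types.} Let $\Omega$ be the event that every cell of type $i$ contains exactly $f_i$ features equal to $-1$, where
\[
(f_1,f_2,f_3)=(3k/4,\ b/4,\ b/4+3k/2).
\]
The first two counts equal their means, and the third exceeds its mean by $k$. We use the standard bound
\[
\PP(\mathrm{Bin}(j,x)=f)\ge\frac{e^{-j\,\mathrm{KL}(f/j\|x)}}{j+1}\ge\frac1{j+1}\exp\Big(-\frac{(f-jx)^2}{jx(1-x)}\Big).
\]
Multiplying over the $48$ cells gives $\PP(\Omega)\ge\exp(-O(k^2/b+\log\Delta))$. For large $\Delta$, this is at least $e^{-C'\delta^2\Delta}$ with an absolute constant $C'$.

Since $\sum_i\varphi_if_i=0$, on $\Omega$ every core node has exactly $4(f_1+f_2+f_3)$ core neighbors with feature $-1$. All its core neighbors lie on the other side, and all core nodes have the same neighbors in the clique. By induction on the layers, the state of a core node in any deterministic message-passing network depends only on its side and its own feature.

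Fix a node of type 1 and a node of type 2 on the same side. Given $\Omega$, both have feature $-1$ with probability $\frac34\cdot\frac14$. They then receive the same prediction, although their labels differ. One of them therefore has error probability at least $\frac3{32}\PP(\Omega)$. Here $I=\log(2/\sqrt3)$ is an absolute constant, so the claim follows.
\end{proof}

\end{document}
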